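# How Many Derivatives Does a Singular Value Need? Sharp Orders of Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order derivatives of singular values are needed when lower-order ones are inconclusive: at a critical point with singular Hessian, or when two branches agree to first order. We determine how high the deciding order can be. For a simple singular value on a plane of complex $m\times n$ matrices, an isolated critical point with non-zero Hessian is resolved by order $3n^2$, and order $3n^2-O(n)$ can be necessary. Two holomorphic eigenvalue branches of an $n\times n$ pencil either coincide or separate by order $\frac38n^2$, and this is also sharp up to $O(n)$. For two singular values of a real rectangular pencil, the largest splitting order lies between $\frac59n^2-O(n)$ and $\frac34n^2$. The sharp results rest on an explicit plane curve of degree $d$ with a singularity of type $A_\mu$, where $\mu=\frac34d^2-O(d)$. This curve asymptotically attains the Hodge-theoretic upper bound, and so settles the asymptotic form of the problem of the largest $A_\mu$ singularity in a given degree.

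## 1. Introduction

Singular values measure norms, conditioning and distances to rank deficiency, and their derivatives describe how these quantities respond to perturbation. Luo et al. (2025) study such derivatives of arbitrary order and give a closed form for the Hessian of a simple singular value. It is natural to ask next which orders are ever required.

For example, let
$$
\mathbf A(u,v)=A+uB+vC
$$
have $n$ columns, and let a simple singular value $\sigma(u,v)$ have an isolated critical point whose Hessian has rank one. In suitable local coordinates $(z,w)$,
$$
\sigma=\sigma(0,0)\pm w^2\pm z^M .
$$
Only the derivatives of order $M$ reveal whether the point is an extremum. Similarly, two singular values of $A+tB$ may share many derivatives at $t=0$ before they separate.

Discriminants and Bézout's theorem bound both orders by $O(n^2)$. The difficulty is to find the truth below these bounds. A count of free parameters suggests $M\approx2n^2$, so any example that does substantially better must solve an overdetermined system of equations.

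We construct such examples, and show that the correct value is $M\sim3n^2$. The construction uses symmetric functions of the three roots of a cubic, followed by a realization of plane curves as level sets of singular values.

### 1.1 Perturbation Theory and Plane Curves

Three lines of earlier work are relevant.

**Degenerate perturbation theory** (Rellich, 1969; Kato, 1995) expands a multiple eigenvalue by a reduction process, which does not say in advance how many steps are needed. Pintér et al. (2024) identify the order of splitting with the order at which a family leaves the degeneracy manifold.

**Singularity theory** asks for the largest $\mu$ such that a plane curve of degree $d$ has a point of type $A_\mu$, that is, $w^2=z^{\mu+1}$. Hodge theory bounds $\mu/d^2$ asymptotically by $3/4$ (Varchenko, 1983; Steenbrink, 1985; Gusein-Zade and Nekhoroshev, 2000). The elementary curves $(y-x^k)^2=y^{2k}$ give $1/2$. Gusein-Zade and Nekhoroshev (2000) reached $15/28$. Orevkov (2012) reached $7/12$, the best earlier value known to us. Persson (1982) found curves whose *total* Milnor number is asymptotic to $\frac34d^2$, but it is spread over $\frac32d$ points.

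**Determinantal representations** pass from curves to matrices. We use the cokernel-sheaf method described by Beauville (2000), and a theorem of Hanselka (2017) on real-rooted polynomials.

### 1.2 Schematic Overview

Each question concerns a double point of a plane curve.

| Question | Curve |
|---|---|
| Splitting of eigenvalues | $\det(yI-A-tB)=0$ |
| Splitting of singular values | $\det\big(yI-(A+tB)^\top(A+tB)\big)=0$ |
| Critical point of a singular value | $\det\big(\mathbf A(u,v)^*\mathbf A(u,v)-\sigma(0,0)^2I\big)=0$ |

Section 2 fixes the conventions. Section 3 recalls the upper bound for double points and constructs curves that attain it asymptotically. Section 4 converts curves into matrices. Sections 5 and 6 apply these results to families with one and two parameters.

### 1.3 Contributions

1. **Extremal Double Points.** The largest $A_\mu$ singularity on a plane curve of degree $d$ has $\mu=\frac34d^2+O(d)$. The examples have integer coefficients (Corollary 3.4).

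2. **Splitting Order.** The largest splitting order for eigenvalues of $n\times n$ pencils is $\frac38n^2+O(n)$ (Theorem 5.1). For singular values of real rectangular pencils we determine it asymptotically within a factor $27/20$ (Theorem 5.3).

3. **Derivative Test for Singular Values.** For complex matrices, the largest order $M$ above is $3n^2+O(n)$, and the smallest singular value already attains this (Theorem 6.1).

## 2. Orders of Degeneracy and Conventions

### 2.1 Double Points

**Definition 2.1 (Order of a Double Point).** An analytic germ in two variables has a *double point of order* $M\ge2$ if it equals $\pm w^2\pm z^M$ in suitable analytic coordinates. This is the singularity $A_{M-1}$.

We use the following standard facts.

- The order is unchanged when the germ is multiplied by a unit.
- Suppose that $\varphi$ and $d\varphi$ vanish at $0$ and that $\partial_w^2\varphi(0)\ne0$. By the Morse lemma with parameters, $M$ is the order of vanishing of $\varphi$ along the smooth curve $\partial_w\varphi=0$, provided this order is finite.
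- If $y_1(t)-y_2(t)$ vanishes to order $N\geq1$, then $(y-y_1(t))(y-y_2(t))$ has a double point of order $2N$.
- For a real germ, the Taylor polynomial of degree $M$ decides whether the point is a local extremum. The Taylor polynomial of degree $M-1$ does not.

### 2.2 Matrix Families

Rectangular matrices have $n$ columns and any number $m\ge n$ of rows. For a matrix polynomial, ${}^*$ denotes the conjugate transpose of the coefficients.

Simple positive singular values are analytic in real parameters. Along a line, positive singular values of any multiplicity can be labelled analytically (Rellich, 1969). The *splitting order* of two distinct analytic branches is the order of vanishing of their difference at $t=0$.

**Definition 2.2 (Extremal Orders).**

- $N_{\rm eig}(n)$ is the largest splitting order of two holomorphic eigenvalue branches of a complex $n\times n$ pencil $A+tB$.
- $N_{\rm sv}(n)$ is the largest splitting order of two positive singular-value branches of a real pencil $A+tB$ with $n$ columns.
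- $M_{\rm sv}(n)$ is the largest order of a double point of $\sigma(u,v)-\sigma(0,0)$. Here $\sigma$ is a simple positive singular value of a complex family $A+uB+vC$ with $n$ columns, and $u,v\in\mathbb R$.

## 3. Extremal Double Points of Plane Curves

We begin with the known upper bound, in the weighted form that singular values require. We normalize the spectrum of an isolated plane curve singularity to lie in $(0,2)$. An isolated weighted homogeneous singularity with the same weights as $t^a+y^b$ then has spectral numbers
$$
\frac ia+\frac jb,\qquad 0<i<a,\quad 0<j<b. \tag{1}
$$

**Theorem 3.1 (Semicontinuity of the Spectrum; Steenbrink, 1985).** Suppose that an isolated hypersurface singularity deforms to another. Then every interval $(\alpha,\alpha+1]$ contains at least as many spectral numbers of the first as of the second.

**Corollary 3.2 (Upper Bound).** Let $q\in\{1,2\}$, and let
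$$
F(t,y)=y^n+\sum_{j=1}^nc_j(t)\,y^{n-j},\qquad\deg c_j\le qj .
$$
Suppose that the germ of $F$ at some point has a factor with a double point of order $M$. Then $M\le\frac34qn^2$.

*Proof.* **Normalizing the Curve.** Move the point to the origin. The degree condition is equivalent to the roots in $y$ being $O(1+|t|^q)$, so it passes to monic factors. Replace $F$ by its squarefree part, whose degree $b$ in $y$ satisfies $2\le b\le n$.

Choose $t_0\ne0$ such that $F(t_0,y)$ has distinct roots $y_i$. With $\rho=1+t/t_0$, replace $F$ by $\rho^{qb}F(t/\rho,y/\rho^q)$. This preserves the degree condition and the singularity. The part of top weighted degree is now
$$
F_\infty=\prod_i\big(y-y_i(t/t_0)^q\big).
$$
It has an isolated singularity, whose spectrum is (1) with $a=qb$.

**Deforming Twice.** The family $\varepsilon^{qb}F(t/\varepsilon,y/\varepsilon^q)$ deforms $F_\infty$ to the germ of $F$. Write this germ as $F_1F_2$, where $F_1$ has the double point. Then $F_1(F_2+\varepsilon)$ deforms it to that double point. All $M-1$ spectral numbers of the double point lie in $(\frac12,\frac32]$.

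**Counting Spectral Numbers.** For fixed $j$, at most $a\,h(j/b)$ of the numbers (1) lie in this interval, where $h(s)=1-|s-\frac12|$. Since $h$ is concave, the trapezoid rule underestimates its integral. Hence
$$
M-1\le a\sum_{j=1}^{b-1}h(j/b)\le a\Big(\frac34b-\frac12\Big).
$$
As $a\ge2$, it follows that $M\le\frac34ab\le\frac34qn^2$. ∎

**Sketch of the Construction.** The conic
$$
Z_1^2+Z_2^2+Z_3^2-2(Z_1Z_2+Z_2Z_3+Z_3Z_1)=0
$$
is tangent to the three coordinate lines. Persson (1982) substitutes $Z_i=\xi_i^k$, and obtains a curve of degree $2k$ with $3k$ double points of order $k$. We start from his curve and merge its singular points into one.

To do so, we take the $\xi_i$ to be the roots of a cubic, which identifies the three coordinate lines. We choose the cubic so that it splits into rational factors where its constant term vanishes. One extra linear factor can then distinguish the two non-zero roots, and this moves all the singularities to the same place.

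**Theorem 3.3 (Merged Double Point).** Let $k\ge3$, and let $\xi_1,\xi_2,\xi_3$ be the roots of
$$
T(T-x)(T-y)=e. \tag{2}
$$
Put $Z_i=\xi_i^k(\xi_i-y)$, and define
$$
G_k(x,y,e)=\sum_iZ_i^2-2\sum_{i<j}Z_iZ_j. \tag{3}
$$

1. The function $G_k$ is a polynomial with integer coefficients. It is homogeneous of degree $2k+2$ when $x,y,e$ have weights $1,1,3$.

2. Let $x$ and $e$ be analytic germs in two variables that vanish at $0$. Suppose that $de(0)\neq0$, and that $x$ vanishes to finite order $r$ along the curve $e=0$. Then $G_k(x,1,e)$ has a double point of order $rk^2$.

*Proof.* **Degree.** The right side of (3) is symmetric in the $\xi_i$, and homogeneous of degree $2k+2$ in $(\xi_1,\xi_2,\xi_3,y)$. The elementary symmetric functions of the $\xi_i$ are $x+y$, $xy$ and $e$. This proves the first assertion.

**Separating One Root.** Set $y=1$, and work near $x=e=0$, where the roots are $0,0,1$. The root $\xi_3$ near $1$ is analytic in $(x,e)$. By (2),
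$$
\xi_3-1=\frac{e}{\xi_3(\xi_3-x)} .
$$
Thus $Z_3=eU_1$, where $U_1$ is analytic and $U_1(0)=1$.

The sum and product of the other two roots are
$$
S=1+x-\xi_3,\qquad\Pi=e/\xi_3 .
$$
Both are analytic and vanish at the origin. Therefore
$$
Z_1Z_2=\Pi^k(1-S+\Pi)=e^kU_2,\qquad U_2(0)=1 .
$$
Moreover, $Z_1+Z_2$ is a polynomial in $S$ and $\Pi$. Since $k\ge3$, it has no constant or linear term.

**Completing the Square.** Put $W=Z_3-Z_1-Z_2$. Then (3) reads
$$
G_k=W^2-4Z_1Z_2=W^2-4e^kU_2. \tag{4}
$$
The linear part of $W$ is $e$. When $e=0$, the roots are $0,x,1$, so
$$
W|_{e=0}=x^k(1-x). \tag{5}
$$

**Computing the Order.** Now substitute the given germs. Choose $z$ so that $(z,e)$ are local coordinates. Then $(z,W)$ are local coordinates as well.

By (5), the restriction $\omega(z)$ of $W$ to $e=0$ vanishes to order $rk$. The difference $W-\omega(z)$ equals $e$ times a unit. Hence (4) becomes
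$$
G_k=W^2-\big(W-\omega(z)\big)^kU(z,W),\qquad U(0)=4 .
$$
At $W=0$ we have $\partial_WG_k=O(\omega^{k-1})$, while $\partial_W^2G_k(0)=2$. The curve $\partial_WG_k=0$ is therefore a graph $W=O(\omega^{k-1})$. Along this graph,
$$
G_k=-(-\omega)^kU(z,0)+O(\omega^{2k-2}).
$$
Since $2k-2>k$, this vanishes to order exactly $rk^2$. ∎

**Corollary 3.4 (Largest Double Point in a Given Degree).** For $d\ge8$, the largest order $M(d)$ of a double point on a plane curve of degree at most $d$ satisfies
$$
\tfrac34(d-3)^2\le M(d)\le\tfrac34d^2 .
$$

*Proof.* The upper bound is Corollary 3.2 with $q=1$, after a linear change of coordinates. For the lower bound, put
$$
F_k(t,x)=G_k(x,1,x-t^3). \tag{6}
$$
By Theorem 3.3, this polynomial has degree at most $2k+2$ and a double point of order $3k^2$. Take $k=\lfloor d/2\rfloor-1$. ∎

## 4. Spectral Realization of Plane Curves

We now show that a real curve whose leading form is positive and squarefree is a level set of singular values. The argument perturbs a Jordan block and then rescales, as in the nilpotent–Jacobian method of Drew et al. (2000).

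**Lemma 4.1 (Surjectivity of the Determinant Differential).** Let $q\in\{1,2\}$, and let $Q$ be an $n\times n$ matrix of ternary forms of degree $q$. Suppose that $\det Q\not\equiv0$, and that $Q$ has corank at most one at every point of $\mathbb P^2(\mathbb C)$. Then every form of degree $nq$ can be written as $\operatorname{tr}(\operatorname{adj}(Q)E)$, where $E$ is a matrix of forms of degree $q$.

*Proof.* Let $\Gamma$ be the curve $\det Q=0$. Define a sheaf $\mathcal E$, supported on $\Gamma$, by
$$
0\to\mathcal O(-q)^n\xrightarrow{Q}\mathcal O^n\to\mathcal E\to0 .
$$
On $\mathbb P^2$ we have $H^1(\mathcal O)=H^2(\mathcal O(-q))=0$. Hence $H^1(\mathcal E)=0$, and every global section of $\mathcal E(q)$ lifts to $\mathcal O(q)^n$.

Regard $\mathcal E^n$ as the sheaf of matrices modulo those of the form $QX$. There is an exact sequence
$$
\mathcal E^n\xrightarrow{X\mapsto XQ}\mathcal E(q)^n\xrightarrow{\ \phi\ }\mathcal O_\Gamma(nq)\to0,
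\qquad\phi(E)=\operatorname{tr}(\operatorname{adj}(Q)E).
$$
Indeed, $Q$ is locally equivalent to $\operatorname{diag}(1,\dots,1,\det Q)$, and for this matrix $\phi$ extracts the last diagonal entry.

Thus $\ker\phi$ is a quotient of $\mathcal E^n$. Since $H^2$ vanishes on a curve, $H^1(\ker\phi)=0$. It follows that $\phi$ is onto on global sections, so every form of degree $nq$ is attained modulo $\det Q$. Finally, $\det Q$ itself is attained by $E=Q/n$. ∎

**Theorem 4.2 (Realization by Matrix Families).** Let $F(u,v)$ be a polynomial with squarefree leading form.

1. If $\deg F=n$, then $F$ is the determinant of a complex $n\times n$ matrix with affine-linear entries.

2. Suppose that $F$ is real of degree $2n$, and that its leading form is positive on $\mathbb R^2\setminus\{0\}$. Then there are a complex $3n\times n$ family $\mathbf A=A+uB+vC$ and a constant $c>0$ such that
$$
F=\det(\mathbf A^*\mathbf A-cI).
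$$
If $F(0)=0$, we can arrange that $\sqrt c$ is the smallest singular value of $A$ and is simple.

The first assertion is classical. We include it because the same argument proves both.

*Proof.* Let $d=\deg F$, and put $F_\varepsilon=\varepsilon^dF(u/\varepsilon,v/\varepsilon)$. As $\varepsilon\to0$, this tends to the leading form of $F$. By rescaling, it suffices to represent $F_\varepsilon$ for one $\varepsilon>0$. Let $J$ be the nilpotent Jordan block of size $n$.

**Linear Representation.** Factor the leading form as $\ell_1\cdots\ell_n$, and put
$$
L=\operatorname{diag}(\ell_1,\dots,\ell_n)-J .
$$
The projective curve $\det L=0$ consists of distinct lines through the origin. At its smooth points the homogenized matrix has corank one. At the origin it equals $-J$, which also has corank one.

By Lemma 4.1, the determinant map is a submersion at $L$. Its image therefore contains $F_\varepsilon$ for small $\varepsilon$.

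**Hermitian Representation.** In the second case, factor the leading form as $\prod_{j=1}^n\ell_j\bar\ell_j$. Define $L$ as above, and put $Q_0=L^*L$. Again $\det Q_0=0$ consists of distinct lines through the origin, and $Q_0(0)=J^\top J$ has corank one. So Lemma 4.1 applies to $Q_0$.

If $\operatorname{tr}(\operatorname{adj}(Q_0)E)$ has real coefficients, then replacing $E$ by $(E+E^*)/2$ does not change it. The determinant is thus a submersion at $Q_0$ from Hermitian quadratic matrix polynomials to real polynomials of degree at most $2n$. Consequently $F_\varepsilon=\det Q$ for a Hermitian $Q$ close to $Q_0$.

**Gram Factorization.** The quadratic part of $Q_0$ is $\operatorname{diag}(\ell_j\bar\ell_j)$. It has a positive definite $2n\times2n$ Gram matrix with respect to $(uI,vI)$. The same is true of the quadratic part of $Q$. By the Schur complement criterion, for large $c$ we can write
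$$
Q+cI=\begin{pmatrix}I&uI&vI\end{pmatrix}K\begin{pmatrix}I\\uI\\vI\end{pmatrix},\qquad K\succ0 .
$$
Take $(A\ \ B\ \ C)=K^{1/2}$.

The matrix $J^\top J$ has eigenvalues $0,1,\dots,1$, so $Q(0)$ has $n-1$ eigenvalues near $1$. If $F(0)=0$, its remaining eigenvalue is zero. This proves the last statement. ∎

## 5. One-Parameter Case: Splitting Order

### 5.1 Eigenvalues of General Pencils

**Theorem 5.1 (Sharp Eigenvalue Splitting Order).** For every $n$, we have $N_{\rm eig}(n)\le\frac38n^2$. For $n\ge10$,
$$
N_{\rm eig}(n)\ge\tfrac38(n-5)^2 .
$$

*Proof.* Two branches with splitting order $N\geq 1$ give a local factor of $\det(yI-A-tB)$ with a double point of order $2N$. Corollary 3.2 with $q=1$ yields the upper bound.

For the lower bound, let $k$ be the largest even integer with $2k+2\le n$. Then $k\ge4$ and $2k\ge n-5$. The double point of (6) has even order $3k^2$, so it consists of two smooth branches with contact $\frac32k^2$.

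Take the squarefree part of (6), and apply a generic projective transformation that fixes the origin. We obtain a polynomial in $(t,y)$ of degree $n'\le n$. Its leading form is squarefree and contains $y^{n'}$, and its two branches are graphs over the $t$-axis.

By Theorem 4.2, this polynomial equals $\det(yD-A-tB)$, where $D$ is necessarily invertible. The two branches are eigenvalues of $D^{-1}(A+tB)$, and they split at order $\frac32k^2\ge\frac38(n-5)^2$. A direct sum with a constant matrix brings the size to $n$. ∎

### 5.2 Singular Values of Real Pencils

Along a real line, all the squared singular values are real. This imposes a condition on the curve that Theorem 3.3 does not supply, so we use a different construction.

Its input is the equality case of Davenport's (1965) inequality, due to Stothers (1981); see also Zannier (1995). We recall how to obtain real examples. We then amplify their contact by a substitution, a device also used by Orevkov (2012).

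**Lemma 5.2 (Real Davenport Pairs).** For every even $d\geq2$, there are real polynomials $f,g$ with $\deg f\le2d$, $\deg g\le3d$ and $f(0)=g(0)=1$, such that
$$
f(\tau)^3-g(\tau)^2=\gamma\,\tau^{5d-1}+O(\tau^{5d}),\qquad\gamma>0 .
$$

*Proof.* Join a vertex to one leaf and to the roots of two mirror-image binary trees, each with $d/2$ leaves. Attach a loop at every leaf. This gives a mirror-symmetric trivalent plane graph with $2d$ vertices and $3d$ edges. It has $d+1$ faces of degree one, so its outer face has degree $5d-1$.

By the Riemann existence theorem, this graph defines a rational function $\beta$ of degree $6d$ (Lando and Zvonkin, 2004, Chapter 2). All zeros of $\beta$ are triple, and all zeros of $\beta-1$ are double. The orders of the poles are the degrees of the faces.

The mirror symmetry induces an antiholomorphic involution $\iota$ with $\beta\circ\iota=\bar\beta$. It fixes the pole of order $5d-1$. We can therefore choose a coordinate $\tau$ in which $\iota$ is complex conjugation and this pole is $0$. Then
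$$
\beta=f^3/h,\qquad\beta-1=c\,g^2/h,
$$
with real $f,g,h$, where $f$ and $g$ have the stated degrees and $f(0)=g(0)=1$. Since $h(0)=0$, we get $c=1$. Thus $f^3-g^2=h$ vanishes to order $5d-1$. This order is odd, so replacing $\tau$ by $-\tau$ if necessary gives $\gamma>0$. ∎

**Theorem 5.3 (Singular-Value Splitting Order).** For every $n$, we have $N_{\rm sv}(n)\le\frac34n^2$. For $n\ge12$,
$$
N_{\rm sv}(n)\ge\tfrac59(n-12)^2 .
$$

*Proof.* Positive branches and their squares have the same splitting order. The upper bound therefore follows from Corollary 3.2 with $q=2$, applied to $\det(yI-(A+tB)^\top(A+tB))$.

For the lower bound, suppose first that $n=6d$ with $d$ even. Put $k=2d$, so that $n=3k$.

**Step I: Construct Three Branches.** With $f,g$ from Lemma 5.2, consider the cubic
$$
V^3-3f(z^2)V+2g(z^2).
$$
At $z=0$ its roots are $1,1,-2$. Its discriminant is $108\gamma z^{2(5d-1)}+\cdots$, which has a real analytic square root. Hence its roots $V_1,V_2,V_3$ are real analytic near $0$, with $V_1(0)=V_2(0)=1$. The difference $V_1-V_2$ vanishes to order $5d-1$.

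**Step II: Amplify the Contact.** Let $p(w)=1+Rw(w-1)\cdots(w-k+1)$. Choose $R$ so large that $p-1$ and $p+2$ each have $k$ simple real roots. For small $\varepsilon>0$, define
$$
\Phi(s,w)=V^3-3f(\varepsilon^2w^2)V+2g(\varepsilon^2w^2),\qquad V=p(w)-\varepsilon s^k .
$$
This polynomial has total degree $n$. Its coefficient of $w^n$ is a non-zero constant $\kappa$.

Fix a disc in the $w$-plane that contains the roots of $p-1$ and $p+2$. On this disc, for small $\varepsilon$,
$$
\Phi(s,w)=\prod_{i=1}^3\big(h_i(w)-\varepsilon s^k\big),\qquad h_i(w)=p(w)-V_i(\varepsilon w).
$$
Simple real roots persist under small real perturbations. Each factor therefore has $k$ real roots for every $s\in[0,1]$. So all $n$ roots of $\Phi(s,\cdot)$ are real for these $s$.

For $i=1,2$, we have $h_i(0)=0$ and $h_i'(0)\neq0$. Since $h_1-h_2$ vanishes to order $5d-1$, so does the difference of the local inverses. The two roots
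$$
w_i(s)=h_i^{-1}(\varepsilon s^k)
$$
thus split at order $k(5d-1)$.

**Step III: Pass to a Rectangular Pencil.** Put
$$
\chi(t,y)=\kappa^{-1}(1+t^2)^n\,\Phi\Big(\frac{t^2}{1+t^2},\frac y{1+t^2}\Big).
$$
This is a polynomial, monic of degree $n$ in $y$. For real $t$, its roots are real and are $O(1+t^2)$.

Hanselka (2017) proves that every polynomial in $\mathbb R[t][y]$ that is monic in $y$, and real-rooted for all real $t$, is the characteristic polynomial of a symmetric matrix $Q(t)$ over $\mathbb R[t]$. Apply this to $\chi$. Since $\|Q(t)\|=O(1+t^2)$, we have $Q=Q_0+tQ_1+t^2Q_2$.

For large $c$, define real $2n\times n$ matrices by
$$
(A\ \ B)=\begin{pmatrix}Q_0+cI&Q_1/2\\Q_1/2&Q_2+cI\end{pmatrix}^{1/2}.
$$
Then $(A+tB)^\top(A+tB)=Q(t)+c(1+t^2)I$. Two of the squared singular values are
$$
(1+t^2)\Big(c+w_i\Big(\frac{t^2}{1+t^2}\Big)\Big),\qquad i=1,2 .
$$
They split at order
$$
2k(5d-1)=\tfrac59n^2-\tfrac23n\ge\tfrac59(n-1)^2 .
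$$

For general $n$, apply this to the largest multiple of $12$ not exceeding $n$, and take a direct sum with a constant matrix. ∎

## 6. Two-Parameter Case: Singular Hessian

We now return to the example in the introduction. A level set of a singular value need not be real-rooted in any direction, so Theorem 3.3 can be used at full strength.

**Theorem 6.1 (Sharp Order of the Derivative Test).** For every $n$, we have $M_{\rm sv}(n)\le3n^2$. For $n\ge8$,
$$
M_{\rm sv}(n)\ge3(n-3)^2 .
$$
The lower bound holds already for the smallest singular value of $3n\times n$ families.

*Proof.* Put $\sigma_0=\sigma(0,0)$. Since $\sigma_0$ is simple and positive, near the origin we have
$$
\det(\mathbf A^*\mathbf A-\sigma_0^2I)=(\sigma-\sigma_0)\cdot\text{unit}. \tag{7}
$$
The left side has degree at most $2n$. After a linear change of coordinates, Corollary 3.2 with $q=1$ gives $M\le3n^2$.

For the lower bound, put $k=\lfloor n/2\rfloor-1$.

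**Step I: Construct a Compact Real Curve.** For non-zero real $a$ and $\delta$, let
$$
Y=1+u^2+v^2,\qquad X=a(v-u^2-v^2),\qquad E=XY^2-\delta v^6 .
$$
The polynomial $F=G_k(X,Y,E)$ has degree at most $4k+4\le2n$. On the unit circle, its homogeneous part of degree $4k+4$ equals
$$
G_k(-a,1,-a-\delta v^6).
$$
By (4), $G_k(x,1,x)=x^2+O(x^3)$. We can therefore choose $a$ with $G_k(-a,1,-a)\ne0$. For small $\delta$, the leading form of $F$ then has no zero on $\mathbb R^2\setminus\{0\}$.

**Step II: Compute the Order.** Near the origin, $F=Y^{2k+2}G_k(x,1,e)$, where
$$
x=X/Y,\qquad e=x-\delta v^6/Y^3 .
$$
We have $de(0)=a\,dv\neq0$. Along $e=0$, we find $v=u^2+O(u^4)$ and $x=\delta v^6/Y^3$. Thus $x$ vanishes to order $12$ on this curve. By Theorem 3.3, $F$ has a double point of order
$$
12k^2\ge3(n-3)^2 .
$$

**Step III: Pass to a Rectangular Family.** Replace $F$ by its real squarefree part. This changes the germ at the origin only by a unit. The leading form still has no non-trivial real zero, so it has even degree $2n'\le2n$, and we may take it to be positive.

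Next apply a generic real projective transformation that is close to the identity and fixes the origin. The line at infinity is now transverse to the complex curve, and it still misses the real curve. The leading form is therefore squarefree and positive.

Theorem 4.2 gives a $3n'\times n'$ family whose smallest singular value is simple and positive at the origin. By (7), this singular value has a double point of order $12k^2$. A direct sum with a constant block having large singular values brings the size to $3n\times n$. ∎

**Remark 6.2 (Real Families).** The upper bound covers real matrices, but the extremal families above are complex. For real families we have only the lower bound $n^2/2$.

To see this bound, let $n=2j-1$. Consider the matrix that sends $(z,a_1,\dots,a_{j-1},b_1,\dots,b_{j-1})$, with $a_0=b_0=z$, to the $2j$ quantities
$$
a_i-ua_{i-1},\quad b_i-vb_{i-1}\quad(1\le i<j),\qquad vz-ua_{j-1},\qquad vb_{j-1}.
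$$
Invertible polynomial row and column operations reduce it to $I\oplus(v-u^j,\ v^j)^\top$. Near the origin, its smallest squared singular value is therefore comparable to $(v-u^j)^2+v^{2j}$, and so has a double point of order $2j^2$. Appending the rows of the identity matrix makes this singular value positive. A direct sum handles even $n$.

## 7. Worked Example

The case $k=3$ of Theorem 3.3 can be checked by hand. With $y=1$,
$$
\sum_iZ_i=e(1+4x)-x^3(1-x),\qquad\sum_{i<j}Z_iZ_j=e^2x(3+2x)-ex^3 .
$$
Writing $P=1-4x+8x^2$ and $R=1-3x+4x^2$, we obtain
$$
G_3=Pe^2+2x^3Re+x^6(1-x)^2 .
$$
This has weighted degree $8$. The identity $R^2-P(1-x)^2=-4x^3(1-2x)$ gives
$$
P\,G_3=(Pe+x^3R)^2+4x^9(1-2x).
$$
The double point has order $9=k^2$, as Theorem 3.3 predicts for $r=1$.

The gain appears as $k$ grows. For $k=20$, formula (6) gives a curve of degree at most $42$ with a double point of order $1200$. A general curve of degree $42$ depends on only $945$ parameters.

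## 8. Conclusion

A single family of polynomials, built from the roots of a cubic, attains the Hodge-theoretic bound for double points up to a linear error. It shows that the derivative test for a singular value of a complex two-parameter family can require order $3n^2-O(n)$, and that eigenvalues of a pencil can stay together until order $\frac38n^2-O(n)$. Both leading constants are optimal.

Two constants for real rectangular matrices remain undetermined. Asymptotically, the largest splitting order lies between $\frac59n^2$ and $\frac34n^2$, and the largest order of the derivative test lies between $\frac12n^2$ and $3n^2$.
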